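# A Sharp Breakdown Threshold for On-Line Kernel Detection of Known Signals in Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the weak signal error probability of an on-line detector that updates a kernel estimate of the noise density with the residuals of its own decisions. We treat two balanced antipodal signals of length $t$, smooth noise densities, at most $t^4$ training samples, and any polynomial number of transmitted blocks. The weights and bandwidths are those proposed by Gustafsson, Hössjer, and Öberg, but the estimate is truncated smoothly at a small level. As this level tends to zero, a threshold appears that does not depend on the noise density. If the error probability $\Phi(-z_0)$ of the maximum *a posteriori* (MAP) detector is at most a constant $p_c\approx0.2588$, the on-line detector attains it. Otherwise, it does so for $t^{\alpha_0+o(1)}$ blocks, with $\alpha_0$ explicit. Its error probability then rises to $\Phi(-z_*)$, where $2z_*\varphi(z_*)=z_0^2$, although the density estimate remains consistent. The breakdown is prevented by a lower bound on the bandwidth, whose critical value we find, and also by randomizing the decisions that are fed back.**

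***Index Terms*—Adaptive detection, decision feedback, kernel estimate, nonparametric, stochastic approximation, weak signals.**

## I. Introduction

This paper concerns a receiver that must distinguish known signals in noise of unknown density $f$, and that learns $f$ from its own decisions.

Gustafsson, Hössjer, and Öberg [8] insert a kernel estimate of $f$ into the MAP detector. For an estimate computed from a training sequence, they prove that the weak signal error probability approaches the optimum, and they give a rate. Their analysis combines the detection theory of [9] with that of adaptive estimation [2], [15]. Recent minimax results on score estimation, such as [10] and [16], also assume that clean noise samples are available.

Section V of [8] describes an on-line detector as well. It subtracts the detected signal from each block and treats the result as new noise data. No theorem is given for it, only the remark that it should resemble the off-line detector when errors are rare. We ask how rare they must be, and what happens when they are not. We know of no earlier answer to either question.

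Decision feedback is known to be harmful in parametric problems. Decision-directed receivers can be biased or run away [6], [13], and classification maximum likelihood is inconsistent [4]. For Gaussian mixtures, hard assignments reproduce the initial templates from pure noise [1] and give a large bias at low signal-to-noise ratio [14]. In these works, the damage is a displacement of finitely many parameters. In our problem, the corresponding smooth bias vanishes in the weak signal limit at *every* signal-to-noise ratio.

The failure here has another cause. A wrong decision moves each residual by $\pm2\theta$, where $\theta$ is the signal amplitude. Suppose that the density estimate carries a ripple of period $4\theta$. In close cases, the detector then favors the signal that puts more residuals on the crests, and these residuals reinforce the ripple. We compute the gain of this loop. When it exceeds one, sampling noise grows into a ripple that is too small to affect consistency of the estimate, but large enough to change a fixed fraction of the decisions.

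We obtain the threshold, the time of breakdown, and the subsequent error probability. The idea that sampling noise drives a recursion away from an unstable point is classical [12]. Here the state is a function, the unstable frequencies depend on $t$, and the escape time is needed, so we give a direct argument.

The results are restricted to two balanced antipodal signals, densities with six square integrable derivatives, and at most $t^4$ training samples. We also make one change in the detector of [8]: the estimate is truncated smoothly where it is small, rather than sharply outside an interval. Except in Theorem 5.1a), the number of blocks is polynomial in the signal length $t$. We make no claim about the limit of infinitely many blocks for fixed $t$.

Section II defines the detector, and Section III analyzes one update. The main theorem is in Section IV, two remedies are in Section V, and numerical values are in Section VI. Proofs are given in the Appendices.

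## II. Detection Problem

### A. Model and On-Line Detector

The received blocks are

$$\boldsymbol X_m=b_m\theta\boldsymbol s+\boldsymbol N_m\in\mathbb R^t,\qquad m=1,2,\ldots,\qquad \theta=A/\sqrt t. \tag{2.1}$$

Here $A>0$ is fixed, the $b_m$ are independent fair signs, and the noise components are i.i.d. with density $f$, independent of the signs. An independent training sequence $\tilde N_1,\ldots,\tilde N_n$ has the same density.

Let $K_h=K(\cdot/h)/h$ for a kernel $K$, and let $\Lambda$ be a truncated logarithm. Start with $\tilde f_0=n^{-1}\sum_iK_{h_0}(\cdot-\tilde N_i)$. At step $m$, compute

$$T_m=\sum_{i=1}^t\left[\Lambda\big(\tilde f_{m-1}(X_{mi}-\theta s_i)\big)-\Lambda\big(\tilde f_{m-1}(X_{mi}+\theta s_i)\big)\right]$$

and decide $\hat b_m=\operatorname{sgn}T_m$, breaking ties with a fair coin. Then form $\hat{\boldsymbol N}_m=\boldsymbol X_m-\hat b_m\theta\boldsymbol s$ and update

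$$\tilde f_m=(1-\gamma_m)\tilde f_{m-1}+\gamma_m\check f_m,\qquad \check f_m=\frac1t\sum_{i=1}^tK_{h_m}(\cdot-\hat N_{mi}). \tag{2.2}$$

Let $\mathcal F_m$ be the history up to step $m$. Our object is the conditional error probability

$$P_{t,m}=P(\hat b_{m+1}\ne b_{m+1}\mid\mathcal F_m).$$

### B. Regularity Conditions and Reference Error Probability

We assume the following.

i) $t$ is even, $\boldsymbol s\in\{-1,1\}^t$, and $\sum_is_i=0$.

ii) $f$ belongs to the Sobolev space $H^6(\mathbb R)$.

iii) $\Lambda:\mathbb R\to\mathbb R$ is smooth, with bounded derivatives of orders $1,\ldots,6$, and $0\le y\Lambda'(y)\le1$ for $y\ge0$. For some fixed $0<\varepsilon<\max f$, we have $\Lambda(y)=\log y$ when $y\ge\varepsilon$.

iv) $K$ is the logistic kernel, with Fourier transform $\hat K(\omega)=\pi\omega/\sinh\pi\omega$.

v) $1\le n\le t^4$. With $\nu_m=n+tm$ and constants $C_0>0$, $\eta\ge0$,

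$$\gamma_m=t/\nu_m,\qquad h_m=\max\{C_0\nu_m^{-1/9},\,\eta\theta\}.$$

Condition ii) holds for the normal, logistic, Cauchy, and Student densities and their finite mixtures. In iii), $\Lambda$ may be constant below $\varepsilon/2$, so that the score vanishes in the tails. The choice $\eta=0$ gives the weights and bandwidths of [8], and $\eta>0$ puts a floor under the bandwidth.

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and define

$$\mu=2A^2\int\Lambda'(f)f'^2\,dx,\qquad \sigma_0^2=4A^2\int\Lambda'(f)^2f'^2f\,dx.$$

If $\tilde f_{m-1}$ is replaced by $f$, the asymptotic error probability is $\Phi(-\mu/\sigma_0)$. If the Fisher information $I(f)$ is finite, local asymptotic normality gives the MAP detector the asymptotic error probability $\Phi(-z_0)$, where $z_0=A\sqrt{I(f)}$; cf. [8, Sec. II] and [9].

## III. One Step of the Feedback Loop

Throughout, $\|\cdot\|$ is the $L^2$-norm or the corresponding operator norm. The constants $C,c>0$ may change between occurrences and never depend on $t$, $n$, or $m$.

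Let $\bar f_0=K_{h_0}*f$ and $\bar f_m=(1-\gamma_m)\bar f_{m-1}+\gamma_mK_{h_m}*f$. This would be the mean of $\tilde f_m$ if there were no decision errors. Let $g_m$ be the conditional density, given $\mathcal F_{m-1}$, of a uniformly chosen component of $\hat{\boldsymbol N}_m$. Put

$$w_m=\sqrt t(\tilde f_m-\bar f_m),\qquad\Gamma_m=\sqrt t(g_m-f),\qquad\xi_m=\sqrt t(\check f_m-K_{h_m}*g_m).$$

The $\xi_m$ are martingale differences, and (2.2) becomes

$$w_m=(1-\gamma_m)w_{m-1}+\gamma_m(K_{h_m}*\Gamma_m+\xi_m). \tag{3.1}$$

*Lemma 3.1:* Assume i)–v). Whatever rule selects the sign that is fed back, we have, for $\chi\in L^2$ and $k=0,4$,

$$\|\Gamma_m\|\le C,\qquad E\Big[\Big(\int\xi_m\chi\Big)^2\,\Big|\,\mathcal F_{m-1}\Big]\le C\|\chi\|^2,\qquad E\big[\|\xi_m^{(k)}\|^2\mid\mathcal F_{m-1}\big]\le Ch_m^{-2k-1}.$$

To describe $\Gamma_m$ more precisely, define

$$\nabla_\pm w=w(\cdot\pm2\theta)-w,\qquad S=\tfrac14\nabla_-\nabla_+,\qquad \mathcal Dw=\theta^4w^{(4)},\qquad q=f\Lambda'(f).$$

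The operator $S$ has Fourier multiplier $\sin^2\theta\omega$, and $\nabla_++\nabla_-=-4S$. Also, $0\le q\le1$, with $q=1$ where $f\ge\varepsilon$. Finally, let

$$Q(w)=\int f\Lambda'(f)^2(\nabla_+w)^2\,dx,\qquad\lambda(V)=\frac{4}{\sqrt{\sigma_0^2+V}}\;\varphi\Big(\frac{\mu}{\sqrt{\sigma_0^2+V}}\Big).$$

*Proposition 3.2:* Assume i)–v) and fix $R,J\ge1$. Suppose that $\nu_m\ge t^2$ and that $w=w_m$ satisfies $\|w\|\le R$ and $\|\mathcal Dw\|\le t^{1/4}$. Put $V=Q(w)$. Then, for large $t$,

$$\Big|P_{t,m}-\Phi\Big(-\mu\big/\sqrt{\sigma_0^2+V}\Big)\Big|\le Ct^{-c}. \tag{3.2}$$

Moreover, there is a function $\Gamma^\circ$ with $\|\Gamma_{m+1}-\Gamma^\circ\|\le t^{-J}$ such that

$$\|\Gamma^\circ-\lambda(V)qSw\|\le Ct^{-c}, \tag{3.3}$$

$$\|\mathcal D\Gamma^\circ-\lambda(V)qS\mathcal Dw\|\le Ct^{-c}\big(\|\mathcal Dw\|+t^{-3/2}\big). \tag{3.4}$$

Thus a ripple adds $V$ to the variance of the test statistic and leaves its mean unchanged. It is returned to the estimate with gain $\lambda(V)\hat K(h_m\omega)\sin^2\theta\omega$ at frequency $\omega$. The sampling noise that starts the ripple has norm of order $t^{-3/2}$, which is far below the remainder in (3.3). This is why (3.4) is needed: the operator $\mathcal D$ suppresses the smooth bias but preserves frequencies of order $1/\theta$.

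## IV. Asymptotics of the On-Line Detector

### A. Stability and Breakdown

Define the *loop gain* $\varrho$ by

$$\varrho=\kappa\lambda(0),\qquad\kappa=\kappa(\eta)=\max_\omega\hat K(\eta\omega)\sin^2\omega.$$

Notice that $\kappa(0)=1$. The function $\sigma\mapsto\varphi(\mu/\sigma)/\sigma$ is unimodal and vanishes at infinity. Hence, if $\varrho>1$, there is a unique $\sigma_*>\sigma_0$ with

$$4\kappa\,\varphi(\mu/\sigma_*)=\sigma_*. \tag{4.1}$$

*Theorem 4.1:* Assume i)–v), and fix $\bar\alpha<\infty$ and $\delta>0$. The following limits hold in probability as $t\to\infty$, uniformly over the stated ranges of $m$.

a) If $\varrho\le1$, then $P_{t,m}\to\Phi(-\mu/\sigma_0)$ for $t\le m\le t^{\bar\alpha}$.

b) If $\varrho>1$, put

$$\alpha_*=\frac72+\frac{3}{2(\varrho-1)}.$$

Then

$$P_{t,m}\to\begin{cases}\Phi(-\mu/\sigma_0),& t\le m\le t^{\alpha_*-\delta},\\[2pt] \Phi(-\mu/\sigma_*),& t^{\alpha_*+\delta}\le m\le t^{\bar\alpha}.\end{cases}$$

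In both cases, $\|\tilde f_m-f\|=O_p(t^{-1/2})$ uniformly for $t^{7/2}\le m\le t^{\bar\alpha}$.

The exponent has a simple explanation. After about $t^{7/2}$ blocks, the bandwidth has fallen to the order of $\theta$. The ripple then grows like $m^{\varrho-1}$, from size $t^{-3/2}$ to size one. It stops growing when its own contribution to the variance has reduced the gain to one, which is (4.1). None of these limits depends on the length of the training sequence.

### B. A Universal Threshold

Let $z_c\approx0.6471$ be the positive root of $z=2\varphi(z)$, and let $p_c=\Phi(-z_c)\approx0.2588$. For $z_0<z_c$, let $z_*$ be the root in $(0,z_0)$ of

$$2z_*\varphi(z_*)=z_0^2,\qquad\text{and put}\qquad\alpha_0=\frac72+\frac{3z_0}{2(2\varphi(z_0)-z_0)}. \tag{4.2}$$

*Corollary 4.2:* Assume i)–v), with $\eta=0$ and $I(f)<\infty$. For $\alpha\ge1$,

$$\lim_{\varepsilon\to0}\ \operatorname*{plim}_{t\to\infty}P_{t,\lceil t^\alpha\rceil}=\begin{cases}\Phi(-z_0),&\text{if } z_0\ge z_c,\\ \Phi(-z_0),&\text{if } z_0<z_c\text{ and }\alpha<\alpha_0,\\ \Phi(-z_*),&\text{if } z_0<z_c\text{ and }\alpha>\alpha_0.\end{cases}$$

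In this sense, the detector is adaptive on all polynomial time scales if and only if the optimal error probability is at most $p_c$. As $z_0\to0$, we have $z_*\sim\sqrt{\pi/2}\,z_0^2$. The efficiency $(z_*/z_0)^2$ after breakdown therefore tends to zero.

## V. Stabilized Detectors

One remedy is to keep the bandwidth above a multiple of the amplitude. Another is to draw the sign that is fed back from its estimated posterior distribution. The second idea comes from the stochastic EM algorithm [5], which is combined with kernel estimates in [3].

*Theorem 5.1:* Assume i)–v).

a) If $\eta>0$ and $\varrho<1$, then

$$\sup_{m\ge t}\,|P_{t,m}-\Phi(-\mu/\sigma_0)|\xrightarrow{p}0\qquad\text{as }t\to\infty.$$

The condition $\varrho<1$ holds whenever $\eta^2\sigma_0\ge1/2$.

b) Keep $\hat b_m$ as the output, but form the residuals with a random sign that equals $1$ with probability $(1+e^{-T_m})^{-1}$. Then the conclusion of Theorem 4.1a) holds for every $A>0$ and $\eta\ge0$.

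Part a) has no restriction on the number of blocks. The function $\kappa(\eta)$ decreases continuously from $1$ to $0$. When $\lambda(0)>1$, Theorem 4.1 therefore shows that the critical floor is exactly the root of $\kappa(\eta)\lambda(0)=1$. A floor above this value costs nothing in the limit.

## VI. Numerical Results

Table I evaluates the formulas of Corollary 4.2. The entries are asymptotic values, not simulations, and they apply to every noise density that the corollary covers.

**TABLE I.** Limits for $\eta=0$ as $\varepsilon\to0$

| MAP error (%) | Loop gain $2\varphi(z_0)/z_0$ | Exponent $\alpha_0$ | On-line error for large $\alpha$ (%) |
|---|---|---|---|
| 10 | 0.27 | – | 10 |
| 25 | 0.94 | – | 25 |
| 30 | 1.33 | 8.10 | 35.6 |
| 35 | 1.92 | 5.13 | 42.5 |
| 40 | 3.05 | 4.23 | 46.8 |
| 45 | 6.30 | 3.78 | 49.2 |

The informal argument of [8] thus gives the right limit well beyond the range of rare errors. Past the threshold, the loss is severe. At an optimal error probability of 40%, about two thirds of the advantage over guessing disappears.

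## Appendix I: Proofs from Section III

In an equation between functions, $O(\cdot)$ refers to the $L^2$-norm unless stated otherwise. We use three standard facts.

First, a sum of independent variables that are bounded by $a$, with total variance $\sigma^2$, has a distribution function within $Ca/\sigma$ of the normal one with the same mean and variance (Berry–Esseen [7, Ch. XVI]).

Second, the Gagliardo–Nirenberg inequalities [11] state that

$$\|v^{(j)}\|_\infty\le C\|v\|^{(7-2j)/8}\|v^{(4)}\|^{(2j+1)/8},\qquad j=0,1, \tag{A1}$$

$$\|v^{(j)}\|_{L^{2k/j}}\le C\|v\|_\infty^{1-j/k}\|v^{(k)}\|^{j/k},\qquad 1\le j\le k\le4. \tag{A2}$$

Third, multiplication by a fixed Lipschitz function commutes with $\nabla_\pm$ up to $O(\theta)$, and with convolution by $K_h$ up to $O(h)$, in operator norm.

### Proof of Lemma 3.1

Condition on $\mathcal F_{m-1}$ and $b_m$, and put $d_i=b_ms_i$. Half of the $d_i$ equal $1$. The residual vector is either $\boldsymbol N$ or $\boldsymbol N+2\theta\boldsymbol d$. Hence $\hat\Sigma(\chi)=t^{-1/2}\sum_i(\chi(\hat N_i)-\int\chi f)$ equals one of

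$$\Sigma_j(\chi)=t^{-1/2}\sum_i\Big(\chi(N_i+2j\theta d_i)-\int\chi f\Big),\qquad j=0,1. \tag{A3}$$

Both have variance at most $\|f\|_\infty\|\chi\|^2$. Their means are $0$ and $-2\sqrt t\int\chi Sf$, and $\|Sf\|\le\theta^2\|f''\|$. Thus $E\hat\Sigma(\chi)^2\le C\|\chi\|^2$.

The first two claims follow, because $E\hat\Sigma(\chi)=\int\Gamma_m\chi$ and $\int\xi_m\chi$ is the centered version of $\hat\Sigma(K_{h_m}*\chi)$. For the third, take $\chi=K_{h_m}^{(k)}(x-\cdot)$ and integrate over $x$. Each variance contributes at most $\|K_{h_m}^{(k)}\|^2=Ch_m^{-2k-1}$, and the squared mean contributes $O(h_m^{-2k})$. □

### Proof of Proposition 3.2

Write $\tilde f=\tilde f_m$, $\bar f=\bar f_m$, $v=w/\sqrt t$, $\ell=\Lambda(\tilde f)$, $\bar\ell=\Lambda(\bar f)$, and $\sigma^2=\sigma_0^2+V$. Since $K$ is symmetric,

$$\|\bar f-f\|_{H^4}\le\frac C{\nu_m}\Big(nh_0^2+t\sum_{j=1}^mh_j^2\Big)\le Ch_m^2\le Ct^{-4/9},\qquad\|\bar f\|_{H^6}\le\|f\|_{H^6}. \tag{A4}$$

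We have $\|w^{(4)}\|\le Ct^{9/4}$, so (A1) gives $\|w\|_\infty\le Ct^{9/32}$ and $\|w'\|_\infty\le Ct^{27/32}$. Consequently, $v$, $\tilde f-f$, and $\nabla_\pm\ell$ are uniformly $O(t^{-7/32})$.

*Step 1: Normal approximation.* Put $U_\pm=\sqrt t\,\nabla_\pm\ell$. Taylor expansion gives

$$\sqrt t(\ell-\bar\ell)=\Lambda'(f)w+O(t^{-c}),\qquad U_\pm=\pm2A\Lambda'(f)f'+\Lambda'(f)\nabla_\pm w+O(t^{-c}). \tag{A5}$$

For fixed $\chi\in H^1$, we have $\int\chi\nabla_\pm w=\int w\nabla_\mp\chi=O(\theta)$. Apply this to $\chi=q$ and $\chi=q\Lambda'(f)f'$. Since $\int f\Lambda'(f)f'=0$, we obtain

$$\int fU_\pm=O(t^{-c}),\qquad\int fU_\pm^2=\sigma^2+O(t^{-c}).$$

In the next block, the test statistic multiplied by the true sign is

$$T^\circ=-t^{-1/2}\sum_iU_{d_i}(N_i),$$

where $U_{\pm1}$ means $U_\pm$. Apart from ties, an error occurs exactly when $T^\circ<0$. Its variance is $\sigma^2+O(t^{-c})$. Since $tSf=-A^2f''+O(1/t)$, its mean is

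$$2t\int(\ell-\Lambda(0))Sf=-2A^2\int(\Lambda(f)-\Lambda(0))f''+O(t^{-c})=\mu+O(t^{-c}).$$

Let $T^\circ_\pm$ be $T^\circ$ with one summand of type $\pm$ removed. By the Berry–Esseen bound, $T^\circ$ and $T_\pm^\circ$ have distribution functions within $O(t^{-c})$ of $\Phi((x-\mu)/\sigma)$. This proves (3.2).

*Step 2: Smoothness of the distribution.* Let $I_0$ be the closure of a component of $\{f>\varepsilon\}$. There are $a>0$ and intervals $I_1,I_2\subset I_0$ such that $2A\Lambda'(f)f'$ is at least $2a$ on $I_1$ and at most $-2a$ on $I_2$. Moving $\nabla_+$ to the other factor shows that $\int_{I_j}\Lambda'(f)\nabla_+w=O(\theta^{1/2})$. By (A5), the average of $U_+$ is therefore at least $3a/2$ on $I_1$ and at most $-3a/2$ on $I_2$.

For $a'>a$, let $B_1=\{x\in I_1:a\le U_+(x)\le a'\}$. Then

$$\tfrac32a|I_1|\le a|I_1|+a'|B_1|+\|U_+\|^2/a'.$$

As $\|U_+\|\le C$, a large fixed $a'$ gives $|B_1|\ge c$. Similarly, $U_+\in[-a',-a]$ on a subset of $I_2$ of measure at least $c$. Thus, with $N'$ an independent copy of $N$,

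$$1-|Ee^{i\zeta U_+(N)}|^2=E\big[1-\cos\zeta(U_+(N)-U_+(N'))\big]\ge c\zeta^2,\qquad|\zeta|\le1/a'.$$

Next, $U_+$ takes every value of $[-a,a]$ on $I_0$, and it has Lipschitz constant

$$L\le C(1+\|w\|_\infty+\|w'\|_\infty)\le Ct^{27/32}.$$

A Lipschitz map expands Lebesgue measure by at most the factor $L$. Hence $P(U_+(N)\in B)\ge\varepsilon|B|/L$ for Borel sets $B\subset[-a,a]$. It follows that $|Ee^{i\zeta U_+(N)}|\le1-c/L$ for $|\zeta|\ge1/a'$.

At least $t/2-1$ summands of $T_\pm^\circ$ have type $+$. Therefore,

$$|Ee^{i\omega T^\circ_\pm}|\le\exp\big(-c\min\{\omega^2,t^{5/32}\}\big).$$

Put $\varsigma=t^{-2J-2}$, and let $F_\pm$ be the distribution function of $T^\circ_\pm$ plus an independent $N(0,\varsigma^2)$ variable. Fourier inversion gives $\|F_\pm^{(j)}\|_\infty\le C$ for $1\le j\le6$. The bound on $F'_\pm$ implies that $P(T_\pm^\circ<x)$ and $P(T_\pm^\circ\le x)$ are both within $C\varsigma^{1/2}$ of $F_\pm(x)$. Step 1 and the bound on $F_\pm''$ then give

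$$F_\pm(x)=\Phi(-\mu/\sigma)+O(t^{-c}),\qquad F_\pm'(x)=\lambda(V)/4+O(t^{-c}),\qquad|x|\le Ct^{-7/32}. \tag{A6}$$

*Step 3: The residual density.* Given $N_i=x$ and $d_i=\pm1$, we have $T^\circ=T_\pm^\circ-\nabla_\pm\ell(x)$. The conditional error probability is thus $\pi_\pm(x)=F_\pm(\nabla_\pm\ell(x))+O(\varsigma^{1/2})$, uniformly in $x$. An error moves the residual from $x$ to $x\pm2\theta$, so

$$g_{m+1}-f=\tfrac12\sum_\pm\nabla_\mp(f\pi_\pm).$$

Define

$$p_\pm=fF_\pm(\nabla_\pm\ell),\qquad\bar p_\pm=fF_\pm(\nabla_\pm\bar\ell),\qquad\Gamma^\circ=\frac{\sqrt t}2\sum_\pm\nabla_\mp p_\pm.$$

Then $\|\Gamma_{m+1}-\Gamma^\circ\|\le C\sqrt{t\varsigma}\le t^{-J}$.

Consider first the contribution of $\bar p_\pm$. By (A6), $\bar p_\pm=\Phi(-\mu/\sigma)f+r_\pm$ with $\|r_\pm'\|=O(t^{-c})$. Since $\sqrt t\|Sf\|=O(t^{-1/2})$, the contribution to $\Gamma^\circ$ is $O(t^{-c})$. Also $\|\bar p_\pm^{(5)}\|\le C$, so the contribution to $\mathcal D\Gamma^\circ$ is $O(\theta^4)=O(t^{-2})$.

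We have $\frac18\sum_\pm\nabla_\mp q\nabla_\pm=qS+O(\theta)$ in operator norm. It therefore suffices to prove

$$\sqrt t(p_\pm-\bar p_\pm)=\tfrac14\lambda(V)q\nabla_\pm w+O(t^{-c}),$$

$$\sqrt t\,\mathcal D(p_\pm-\bar p_\pm)=\tfrac14\lambda(V)q\nabla_\pm\mathcal Dw+O\big(t^{-c}\|\mathcal Dw\|+t^{-17/10}\big).$$

The first relation follows from the mean value theorem, (A5), and (A6). For the second, write $p_\pm(x)=\Psi(x,v(x),v(x\pm2\theta))$, where

$$\Psi(x,a_1,a_2)=f(x)F_\pm\big(\Lambda(\bar f(x\pm2\theta)+a_2)-\Lambda(\bar f(x)+a_1)\big).$$

All partial derivatives of $\Psi$ up to order five are bounded. The fourth derivative of $p_\pm-\bar p_\pm$ consists of three kinds of terms.

1. The difference $\partial_x^4\Psi(x,v(x),v(x\pm2\theta))-\partial_x^4\Psi(x,0,0)$ has norm at most $C\|v\|$.

2. The leading term is $\partial_{a_1}\Psi\,v^{(4)}(x)+\partial_{a_2}\Psi\,v^{(4)}(x\pm2\theta)$. By (A6), its coefficients are uniformly within $O(t^{-c})$ of $-\lambda(V)q/4$ and $\lambda(V)q/4$.

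3. Each remaining term is a bounded function times a product of $r$ derivatives of $v$ or its translate. The orders are positive and add up to $k\le4$, with $(r,k)\ne(1,4)$. By Hölder's inequality and (A2), its norm is at most $C\|v\|_\infty^{r-1}\|v^{(k)}\|$. For $k=4$, this is $O(t^{-7/32}\|v^{(4)}\|)$. For $k\le3$, Plancherel's theorem gives $\|v^{(k)}\|\le t^{-1/10}\|v^{(4)}\|+t^{3/10}\|v\|$.

Multiplying these estimates by $\sqrt t\,\theta^4$ proves the second relation. □

## Appendix II: Proof of Theorem 4.1

We may increase $\bar\alpha$ so that $\bar\alpha\ge4$ and, in case b), $\bar\alpha>\alpha_*+\delta$. All indices in this appendix are at most $\bar m=\lceil t^{\bar\alpha}\rceil$. The symbol $o(1)$ denotes a deterministic bound that is uniform in the index.

Let $m_0$ and $m_1$ be the first indices with $\nu_m\ge t^2$ and $\nu_m\ge t^{9/2}\log t$, respectively. Then $m_0\le t$ and $m_1\sim t^{7/2}\log t$. Also, $h_m/\theta\to\eta$ uniformly for $m\ge m_1$. For $m_0\le j\le m$, we have $\gamma_j\le1/t$ and

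$$\sum_{j<i\le m}\gamma_i=\log(\nu_m/\nu_j)+O(1/t)=O(\log t).$$

### A. Separation of the Sampling Noise

Write $w_m=u_m+y_m$, where $u_0=w_0$, $y_0=0$, and

$$u_m=(1-\gamma_m)u_{m-1}+\gamma_m\xi_m,\qquad y_m=(1-\gamma_m)y_{m-1}+\gamma_mK_{h_m}*\Gamma_m.$$

Since $h_m$ is nonincreasing, Lemma 3.1 gives the deterministic bounds

$$\|y_m\|\le C,\qquad\|\mathcal Dy_m\|\le C(\theta/h_m)^4. \tag{A7}$$

The sequence $\nu_mu_m=nw_0+t\sum_{j=1}^m\xi_j$ is a martingale, with

$$E\|\nu_mu_m^{(k)}\|^2\le Ct\nu_mh_m^{-2k-1},\qquad k=0,4. \tag{A8}$$

Apply Doob's inequality on each of the $O(\log t)$ dyadic ranges of $\nu_m$, and use $h_m^9\nu_m\ge C_0^9$. This shows that the event $\mathcal A$ on which

$$\|u_m\|\le t^{-1/3},\qquad\|\mathcal Du_m\|\le t^{-3/2}\log t \tag{A9}$$

for all $m\ge m_0$ has probability tending to one. Together with (A4) and (A7), it proves the last assertion of the theorem.

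Put $W_m=\mathcal Dw_m$, $V_m=Q(w_m)$, and $\lambda_m=\lambda(V_{m-1})$. Let $\tau$ be the first $m\ge m_0$ at which (A9) fails or $\|W_m\|>t^{1/4}$, with $\tau=\infty$ if there is none. Proposition 3.2 applies to $w_m$ for $m_0\le m<\tau$. For these $m$, interpolation gives

$$V_m\le C\theta^2\|w_m'\|^2\le C\|W_m\|^{1/2}. \tag{A10}$$

Let $M_m$ be the operator with multiplier $M_m(\omega)=\hat K(h_m\omega)\sin^2\theta\omega$. Its norm satisfies $\kappa_m\le\min\{\kappa,C\theta^2/h_m^2\}$. Choose $J$ so large that $(\theta/h_{\bar m})^4t^{-J}\le t^{-2}$. Commuting $K_{h_m}$ with $q$ in (3.3) and (3.4), we obtain, for $m_0<m\le\tau$,

$$y_m=(1-\gamma_m)y_{m-1}+\gamma_m\big[\lambda_mqM_mw_{m-1}+O(t^{-c})\big], \tag{A11}$$

$$\mathcal Dy_m=(1-\gamma_m)\mathcal Dy_{m-1}+\gamma_m\big[\lambda_mqM_mW_{m-1}+O\big(t^{-c}(\|W_{m-1}\|+t^{-3/2})\big)\big]. \tag{A12}$$

### B. Upper Bound on the Ripple

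The function $\lambda$ is bounded and Lipschitz. Hence (A12) implies

$$\|\mathcal Dy_m\|\le\big(1+\gamma_m(\kappa_m\lambda_m-1+Ct^{-c})\big)\|\mathcal Dy_{m-1}\|+C\gamma_mt^{-3/2}\log t. \tag{A13}$$

Since $\kappa_m\le\min\{1,C(\nu_m/t^{9/2})^{2/9}\}$, we have $\sum_{m_0<m\le m_1}\gamma_m\kappa_m=O(\log\log t)$. If $m_0=0$, then $y_{m_0}=0$. Otherwise $\nu_{m_0}\le2t^2$, and $\|\mathcal Dy_{m_0}\|\le Ct^{-10/9}$ by (A7). Iterating (A13) gives

$$\|\mathcal Dy_m\|\le t^{o(1)}\big(t^{8/9}/\nu_m+t^{-3/2}\big),\qquad m_0\le m\le\min\{m_1,\tau\}. \tag{A14}$$

For $m\ge m_1$, define the $\mathcal F_{m-1}$-measurable growth factor

$$G_m=\prod_{m_1<j\le m}\big(1+\gamma_j(\kappa\lambda_j-1)\big).$$

Continuing the iteration gives

$$\|\mathcal Dy_m\|\le t^{-3/2+o(1)}\max_{m_1\le j\le m}G_m/G_j,\qquad m_1\le m\le\tau. \tag{A15}$$

Suppose that $\varrho\le1$. We claim that on $\mathcal A$, we have $\|W_m\|\le1/t$ for all $m\ge m_0$. Up to $m_1$, this follows from (A14). If it holds before $m$, then (A10) gives $\kappa\lambda_j\le1+Ct^{-1/2}$ for $m_1<j\le m$. The maximum in (A15) is then at most $2$, which proves the claim at $m$. Now (A10) and (3.2) prove part a).

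From now on, $\varrho>1$. We show by induction that $G_m\ge1$ for $m_1\le m\le\tau$. If this holds before $m$, then $\|W_{m-1}\|\le t^{-3/2+o(1)}G_{m-1}$. When $G_{m-1}\le t$, (A10) gives $\kappa\lambda_m=\varrho+o(1)$, so $G_m\ge G_{m-1}$. When $G_{m-1}>t$, we have $G_m\ge t/2$. This completes the induction, and hence

$$\|W_m\|\le t^{-3/2+o(1)}G_m \tag{A16}$$

for $m_1\le m<\tau$. On $\mathcal A$, it holds for $m=\tau$ as well. Since $G_m\le C$ for $m\le2m_1$, (A14) and (A16) show that $\tau>2m_1$ on $\mathcal A$.

### C. Lower Bound on the Ripple

Let $\omega_*>0$ attain the maximum that defines $\kappa$, and put

$$\Omega=\{\omega:|\theta\omega-\omega_*|\le1/\log t\}.$$

Then $|\Omega|=t^{1/2-o(1)}$, and $M_j(\omega)=\kappa-o(1)$ for $\omega\in\Omega$ and $j>m_1$.

Choose a real smooth function $\chi\not\equiv0$ with compact support in $\{f>\varepsilon\}$, so that $\chi q=\chi$. Let $\mathcal Rw\in L^2(\Omega)$ be the restriction to $\Omega$ of the Fourier transform of $\chi\mathcal Dw$. Clearly $\|\mathcal Rw\|\le C\|\mathcal Dw\|$. Also $\|\mathcal Rw\|\le C\|w\|$, because $\chi w^{(4)}$ is a linear combination of the functions $(\chi^{(j)}w)^{(4-j)}$, and $\theta\omega$ is bounded on $\Omega$.

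Put $Y_m=\mathcal Rw_m$. Add the recursion for $\mathcal Du_m$ to (A12), multiply by $\chi$, and commute $\chi$ with $M_m$. Using (A16), we obtain, for $m_1<m\le\tau$,

$$Y_m=\big(1+\gamma_m(\lambda_mM_m(\omega)-1)\big)Y_{m-1}+\gamma_m\mathcal R\xi_m+O\big(\gamma_mt^{-3/2-c}G_{m-1}\big).$$

The predictable products

$$\Theta_m(\omega)=\prod_{m_1<j\le m}\big(1+\gamma_j(\lambda_jM_j(\omega)-1)\big)$$

satisfy $t^{-o(1)}G_m\le\Theta_m\le G_m$ on $\Omega$. Therefore,

$$Y_m/\Theta_m=Z_m+O(t^{-3/2-c}),\qquad Z_m=Y_{m_1}+\sum_{m_1<j\le m}\Delta_j,\qquad\Delta_j=\gamma_j\mathcal R\xi_j/\Theta_j. \tag{A17}$$

In particular, $\|Z_m\|\le t^{-3/2+o(1)}$ for $m_1\le m<\tau$. Expanding the square gives

$$\|Z_m\|^2\ge\sum_{m_1<j\le m}\|\Delta_j\|^2+2\sum_{m_1<j\le m}\operatorname{Re}\langle Z_{j-1},\Delta_j\rangle. \tag{A18}$$

The second sum, stopped at $\tau$, is a martingale. By Lemma 3.1 and the boundedness of $\mathcal R$, its $j$th term has conditional variance at most $\gamma_j^2t^{-3+o(1)}$. Since $\sum_{j>m_1}\gamma_j^2\le Ct^{-7/2}$, Doob's inequality shows that its maximal modulus is $O_p(t^{-13/4+o(1)})$.

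For the first sum, fix $j>m_1$ and $\omega\in\Omega$. Up to an $\mathcal F_{j-1}$-measurable constant, $\mathcal R\xi_j(\omega)$ equals $\Sigma_0(k)$ or $\Sigma_1(k)$ from (A3), where

$$k=K_{h_j}*\mathcal D(\chi e^{-i\omega\,\cdot})=\omega_*^4\hat K(\eta\omega_*)\chi e^{-i\omega\,\cdot}+o(1)$$

uniformly. By the Riemann–Lebesgue lemma, the bounded variables $\operatorname{Re}k(N)$ and $\operatorname{Re}k(N\pm2\theta)$ have variances bounded away from zero. The Berry–Esseen bound then provides $c_1>0$ such that each of $\operatorname{Re}\Sigma_0(k)$ and $\operatorname{Re}\Sigma_1(k)$ lies in any given interval of length $2c_1$ with probability at most $1/8$. Hence

$$P\big(|\mathcal R\xi_j(\omega)|\le c_1\mid\mathcal F_{j-1}\big)\le1/4.$$

By Fubini's theorem and Markov's inequality, $\|\mathcal R\xi_j\|^2\ge c_1^2|\Omega|/2$ with conditional probability at least $1/2$. By Azuma's inequality, this occurs for at least $m_1/4$ indices in $(m_1,2m_1]$, with probability tending to one. For these indices, $\Theta_j\le C$ and $\gamma_j\ge c/m_1$. Thus

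$$\sum_{m_1<j\le2m_1}\|\Delta_j\|^2\ge c|\Omega|/m_1=t^{-3-o(1)}.$$

This dominates the second sum in (A18). By (A17), with probability tending to one,

$$\|w_m\|\ge c\|Y_m\|\ge t^{-3/2-o(1)}G_m,\qquad2m_1\le m\le\tau. \tag{A19}$$

### D. Time of Breakdown

We now work on the intersection of $\mathcal A$ with the event (A19). There $\|w_m\|\le C$ for $m\ge m_0$, so $G_m\le t^{3/2+o(1)}$ for $m_1\le m\le\tau$. By (A16), $\|W_m\|\le t^{o(1)}$ for these $m$. Consequently $\tau=\infty$.

Fix $\delta'>0$. Whenever $G_{m-1}\le t^{3/2-\delta'}$, (A16) and (A10) give $\kappa\lambda_m=\varrho+o(1)$. Thus $G_m=(\nu_m/\nu_{m_1})^{\varrho-1}t^{o(1)}$ until $G_m$ first exceeds $t^{3/2-\delta'}$. Afterwards, it cannot fall below half that level. Since $\delta'$ is arbitrary, with $\beta_m=\log\nu_m/\log t$ we have

$$\frac{\log G_m}{\log t}=\min\Big\{(\varrho-1)\Big(\beta_m-\frac92\Big),\frac32\Big\}+o(1),\qquad m\ge m_1. \tag{A20}$$

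The two expressions in the minimum agree at $\beta_*=\alpha_*+1$. For $t\le m\le t^{\alpha_*-\delta}$, (A14), (A16), and (A20) give $\|W_m\|\le t^{-c}$. The first limit in part b) follows from (A10) and (3.2).

### E. Error Probability after Breakdown

For $\beta_m\ge\beta_*$, we now know that

$$G_m=t^{3/2+o(1)},\qquad\|W_m\|\le t^{o(1)},\qquad t^{-o(1)}\le\|y_m\|\le C. \tag{A21}$$

Let $M$ have multiplier $\hat K(\eta\theta\omega)\sin^2\theta\omega$. If $\eta>0$, then $M_m=M$ in this range. If $\eta=0$, then $\beta_*>9/2$ gives

$$\|(M_m-M)w_{m-1}\|\le Ch_m\|w_{m-1}'\|\le(h_m/\theta)t^{o(1)}\le t^{-c}.$$

The operator $B=(qM+Mq)/2$ is self-adjoint, with $\|B\|\le\kappa$ and $\|B-qM\|\le C\theta$. By (A9) and (A11),

$$y_m=y_{m-1}+\gamma_m\big[(\lambda_mB-1)y_{m-1}+O(t^{-c})\big]. \tag{A22}$$

Fix $0<\delta'<\kappa$, and let $\Pi$ be the spectral projection of $B$ on $[-\kappa,\kappa-\delta']$. The $V_m$ are bounded, so $\lambda_m\ge c$. Hence

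$$\|\Pi y_m\|\le\big(1+\gamma_m(\kappa\lambda_m-1-c\delta')\big)\|\Pi y_{m-1}\|+C\gamma_mt^{-c}.$$

The product of the coefficients from $j+1$ to $m$ is at most $C(G_m/G_j)(\nu_j/\nu_m)^{c\delta'}$. By (A21), $G_m/G_j=t^{o(1)}$ when $\beta_j\ge\beta_*$. It follows that $\|\Pi y_m\|\le t^{-c'}$ for $\beta_m\ge\beta_*+\delta/2$, with $c'>0$ depending on $\delta$ and $\delta'$.

Now $\|(B-\kappa)y_m\|\le\delta'\|y_m\|+2\kappa t^{-c'}$. Using the lower bound in (A21) and letting $\delta'\to0$, we find

$$\|(B-\kappa)y_m\|=o(1)\|y_m\|,\qquad\beta_m\ge\beta_*+\delta/2. \tag{A23}$$

Commuting $q$ with $\nabla_-$ and the kernel gives

$$\|By\|\le\tfrac12\|q\nabla_+y\|+C\theta\|y\|\le\tfrac12\big(\|f\|_\infty Q(y)\big)^{1/2}+C\theta\|y\|.$$

Thus (A23) implies $c\|y_m\|^2\le Q(y_m)\le C\|y_m\|^2$. Also, $V_m=Q(y_m)+O(t^{-1/3})$. Put $x_m=\log Q(y_m)$. Since $Q^{1/2}$ is a seminorm, (A21)–(A23) give the scalar recursion

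$$x_m-x_{m-1}=2\gamma_m\big[\kappa\lambda(e^{x_{m-1}})-1+o(1)\big]. \tag{A24}$$

Let $V_*=\sigma_*^2-\sigma_0^2$. The function $\kappa\lambda(V)-1$ is positive on $[0,V_*)$ and negative on $(V_*,\infty)$. It is bounded away from zero outside each neighborhood of $V_*$.

By (A21), $|x_m|=o(\log t)$. The sum of the $\gamma_m$ over $\beta_*+\delta/2\le\beta_m\le\beta_*+\delta$ is asymptotic to $(\delta/2)\log t$. Within this range, (A24) therefore brings $Q(y_m)$ into any prescribed neighborhood of $V_*$, and keeps it there afterwards. Hence $V_m\to V_*$ uniformly for $m\ge t^{\alpha_*+\delta}$, and (3.2) completes the proof. □

## Appendix III: Proofs of Corollary 4.2 and Theorem 5.1

### Proof of Corollary 4.2

We have $\mu=2A^2\int qf'^2/f$ and $\sigma_0^2=4A^2\int q^2f'^2/f$, with the integrals taken over $\{f>0\}$. As $\varepsilon\to0$, dominated convergence gives $\mu\to2z_0^2$ and $\sigma_0\to2z_0$. Thus $\varrho\to2\varphi(z_0)/z_0$, which exceeds one exactly when $z_0<z_c$.

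If $z_0\ge z_c$, then for small $\varepsilon$ either $\varrho\le1$ or $\alpha_*>\alpha$, and Theorem 4.1 gives the first case.

If $z_0<z_c$, then $\alpha_*\to\alpha_0$. By (4.1), $z=\mu/\sigma_*$ solves $4z\varphi(z)=\mu$, and $z<\mu/\sigma_0<1$ for small $\varepsilon$. Since $z\varphi(z)$ is continuous and strictly increasing on $[0,1]$, this root tends to $z_*$. □

### Proof of Theorem 5.1

a) Apply Appendix II with $\bar\alpha=5$. For $m_0\le m\le\bar m$, we have $\|W_m\|\le1/t$ on $\mathcal A$, and so

$$\|Sw_m\|\le\theta^2\|w_m''\|\le C\|W_m\|^{1/2}\le Ct^{-1/2}.$$

Then (A11) gives $\|y_{\bar m}\|\le C\nu_{m_0}/\nu_{\bar m}+Ct^{-c}\le Ct^{-c}$.

For $m\ge\bar m$, the bandwidth equals $\eta\theta$. By (A8) and Doob's inequality, $\|u_m\|+\|\mathcal Du_m\|$ exceeds $1/t$ somewhere in the range $2^j\le\nu_m<2^{j+1}$ with probability at most $Ct^{7/2}2^{-j}$. The sum over all relevant $j$ tends to zero. Outside this exceptional event, (A7) shows that Proposition 3.2 applies for every $m\ge\bar m$. Thus (A11) holds without a time limit.

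Choose $r>0$ such that $\kappa\lambda(Q(w))\le(1+\varrho)/2$ whenever $\|w\|\le2r$. As long as $\|y_{m-1}\|\le r$,

$$\|y_m\|\le\big(1-\gamma_m(1-\varrho)/2\big)\|y_{m-1}\|+C\gamma_mt^{-c}.$$

By induction, $\|y_m\|\le Ct^{-c}$ for all $m\ge\bar m$. The limit follows from (3.2).

Finally, $\kappa\le\eta^{-2}\sup_\omega\omega^2\hat K(\omega)<0.28\,\eta^{-2}$ and $\lambda(0)\le4\varphi(0)/\sigma_0<1.6/\sigma_0$. Hence $\eta^2\sigma_0\ge1/2$ implies $\varrho<1$.

b) The sign fed back can be written as $\operatorname{sgn}(T_m+\mathcal L_m)$, with $\mathcal L_m$ an independent standard logistic variable. Lemma 3.1 and (3.2) are unchanged.

In Steps 2 and 3 of the proof of Proposition 3.2, add such a variable to $T_\pm^\circ$. This preserves the derivative bounds. In (A6), the normal distribution is replaced by its convolution with the logistic density $\frac14\operatorname{sech}^2(x/2)$. The value of $F_\pm(0)$ does not enter (3.3) or (3.4), so these hold with $\lambda$ replaced by

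$$\tilde\lambda(V)=E\operatorname{sech}^2\Big(\tfrac12\big(\mu+\sqrt{\sigma_0^2+V}\,\mathcal N\big)\Big)<1,$$

where $\mathcal N$ is standard normal. This function is bounded and Lipschitz, and $\kappa\tilde\lambda(0)<1$. The proof of Theorem 4.1a) therefore applies. □
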